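# When Does Teamwork Have a Low-Order Abstraction? A Threshold at Order Two

Claude

*Autonomous unpublished manuscript*

## Abstract

When is a low-order model of team performance accurate? Is it enough that no high-order synergy can be observed? A cooperative game abstraction (CGA) of order $k$ keeps only the interactions among at most $k$ of the $n$ players. Suppose that the synergy among any $k+1$ disjoint groups of players is at most $\varepsilon$. For $k=1$, the Kalton–Roberts theorem gives an additive model with error $O(\varepsilon)$. We determine the worst-case error for every higher order. At order two it is $\varepsilon\log n$, up to a factor $\log\log n$. At each order $k\ge3$ it is $\varepsilon n^{(k-2)/2}$, up to logarithmic factors, and no model of polynomial size does substantially better. In particular, there are monotone superadditive games with values in $[0,1]$ and four-way synergies at most $\varepsilon$ that take $2^{\Omega(\varepsilon^2n)}/n$ observations to learn to constant accuracy. For an individual's Shapley payoff, the same transition occurs one order later. The construction also disproves a conjecture of Brudnyi and Kalton on high-dimensional polynomial approximation.

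## 1 Introduction

Consider an analyst who must predict the performance of teams drawn from a pool of $n$ players, and then divide each team's earnings. There are $2^n$ possible teams, so she needs a compact model. Yan, Kroer and Peysakhovich [20] propose keeping the interactions among at most $k$ players and discarding the rest. The resulting CGA can be fitted to data, and its Shapley Values are explicit sums of its parameters.

Their identification and learning guarantees assume that the true game has order $k$. Their Shapley bounds take the error of the abstraction as an input, and they leave a finer understanding of that error to future work. Since a real game will rarely have order exactly $k$, the method depends on this error being small.

There is a natural diagnostic. Take $k+1$ disjoint groups, evaluate their unions, and measure the synergy that smaller combinations of the groups do not explain. All such synergies vanish precisely when the game has order $k$. This raises two questions.

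1. If all these synergies are small, does an accurate order $k$ abstraction exist?
2. If it does not, can a higher order or a different kind of model repair the damage?

**Our Contribution:** We answer both questions for every $k$. The table gives the worst-case error, in units of the largest $(k+1)$-way synergy.

| Order $k$ | Value of a team | One player's Shapley payoff in a team |
|---|---|---|
| $1$ | $O(1)$ [14] | $O(1)$ |
| $2$ | $\log n$ | $O(1)$ |
| $3$ | $\sqrt n$ | $\log n$ |
| $\ge4$ | $n^{(k-2)/2}$ | $n^{(k-3)/2}$ |

The entries $\log n$ are sharp up to a factor $\log\log n$, and the powers are sharp up to logarithmic factors. The upper bounds are attained by an order $k$ CGA for team values, and by one polynomial of degree $k-1$ per player for payoffs. The lower bounds hold for every linear model of polynomial dimension, every description with polynomially many bits, and every learner with polynomially many evaluations. We also find the tradeoff with model size: for $k\ge3$, a CGA of order $r\ge k$ has worst-case error $(n/r)^{(k-2)/2}$, up to logarithmic factors.

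Order two, which the experiments of [20] favor, is therefore the last order at which small synergy guarantees an almost dimension-free abstraction of team values.

## 2 Related Work

**Low-Order Games:** Graph and hypergraph games appear in Deng and Papadimitriou [8], and Grabisch [11] studies them as $k$-additive measures. Recent papers examine the cost of exact Shapley Values at a given interaction order [19] and estimation through fitted proxies [18]. Our question is when an accurate proxy exists.

**Nearly Additive Set Functions:** Kalton and Roberts [14] proved the case $k=1$. Its constants and algorithmic aspects were developed by Chierichetti, Das, Dasgupta and Kumar [7] and by Feige, Feldman and Talgam-Cohen [10].

**Whitney Constants:** The closest work is by Brudnyi and Kalton [6], who ask the corresponding question for functions on convex bodies. On the solid cube they obtain $O(\log^2n)$ for quadratic approximation, with a further factor $\sqrt n$ for each additional degree. Their lower bounds for $\ell_p$ balls are logarithmic. They conjecture logarithmic growth in every degree for finite $p$, while cautioning that this may fail from degree three onward.

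We show that the polynomial loss is real, has exactly their exponent, and cannot be avoided by any succinct model. On the positive side, we reduce $\log^2n$ to $\log n\log\log n$ for set functions and treat every model order $r$. To our knowledge these results are new.

**Learning Set Functions:** Learning cooperative games from samples is studied in [2, 3]. Balcan and Harvey [1] prove lower bounds for submodular functions by finding many sets whose values can be chosen independently. We follow that strategy with a different construction.

**Techniques:** Our upper bound uses polarization as in [6, 12], dyadic summation as in [6, 9], recombination through concentrators as in [14], and the Gaussian truncation familiar from proofs of Grothendieck's inequality. The lower bound uses thresholded powers of random linear forms, which resemble the energies of dense associative memories [15]. Its logarithmic cutoff at order two follows Kalton and Peck [13].

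## 3 Cooperative Game Theory Preliminaries

Let $A=\{1,\dots,n\}$, and assume throughout that $n$ is sufficiently large in terms of $k$. The positive constants $c$ and $C$ depend only on $k$ and may change between occurrences.

**Definition 1.** A **game** is a function $v:2^A\to\mathbb R$ with $v(\emptyset)=0$. It is **superadditive** if $v(S\cup T)\ge v(S)+v(T)$ for disjoint $S,T$.

Write $T_t$ for the random subset of $T$ that keeps each member independently with probability $t$. We use Owen's form [16] of the Shapley Value.

**Definition 2.** The **Shapley Value** of $i$ in a team $T\ni i$ is
$$\varphi_i^T(v)=\int_0^1\mathbb E\big[v((T\setminus i)_t\cup i)-v((T\setminus i)_t)\big]\,dt.$$

Every game has a unique expansion $v(T)=\sum_{\emptyset\ne S\subseteq T}\omega_S$.

**Definition 3.** A **CGA of order $r$** is a game with $\omega_S=0$ whenever $|S|>r$. The **abstraction error** $\operatorname{err}_r(v)$ is the minimum of $\|v-\hat v\|_\infty$ over CGAs $\hat v$ of order $r$.

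Equivalently, a CGA of order $r$ is a polynomial of degree at most $r$ in the indicator vector $\mathbf 1_T$, with no constant term.

## 4 The Error of an Abstraction

### 4.1 Motivation

**Definition 4.** The **synergy** of pairwise disjoint groups $G_1,\dots,G_m$ is
$$I_v(G_1,\dots,G_m)=\sum_{J\subseteq[m]}(-1)^{m-|J|}\,v\Big(\bigcup_{j\in J}G_j\Big).$$
We write $\sigma_m(v)$ for the maximum of its absolute value over all choices of groups.

**Fact 1.** *A game has order $k$ if and only if $\sigma_{k+1}(v)=0$. In general, $\sigma_{k+1}(v)\le2^{k+1}\operatorname{err}_k(v)$.*

Small synergy is thus necessary for a good abstraction. To measure how far it is sufficient, define
$$E_k(n,r)=\sup\{\operatorname{err}_r(v):\sigma_{k+1}(v)\le1\},\qquad r\ge k.$$

**Fact 2 (Kalton–Roberts [14]).** *Every game satisfies $\operatorname{err}_1(v)\le45\,\sigma_2(v)$.*

### 4.2 Bounds at Every Order

**Theorem 1 (Sufficiency for Abstraction).** *For $2\le k\le r\le n$, every game satisfies*
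$$\operatorname{err}_r(v)\le C\,(n/r)^{(k-2)/2}\,\log n\,\log\log n\cdot\sigma_{k+1}(v).$$

For the converse, put $\Gamma_2(t)=\log t$, and $\Gamma_k(t)=t^{(k-2)/2}$ for $k\ge3$.

**Theorem 2 (Obstruction to Abstraction).** *Let $k\ge2$, let $L$ be an integer with $\log_2n\le L\le cn$, and let $N=2^L$. There are teams $T_1,\dots,T_N$, numbers $b_1,\dots,b_N$, and games $v_\xi$ with values in $[-1,1]$, one for each $\xi\in\{\pm1\}^N$, with these properties.*

1. *For all $\xi$ and $j$, we have $\xi_j(v_\xi(T_j)-b_j)\ge c$.*
2. *On any $q$ teams, $v_\xi$ agrees with some order $k$ CGA to within $Cq/\Gamma_k(n/L)$. In particular, $\sigma_{k+1}(v_\xi)\le C/\Gamma_k(n/L)$.*
3. *The value of any fixed team depends on at most $n$ coordinates of $\xi$.*
4. *If $k\ge3$, every $v_\xi$ is nonnegative, monotone and superadditive.*

The second property shows that the obstruction does not come from our choice of diagnostic. When $L=o(n)$, these games look like order $k$ CGAs on every bounded collection of teams.

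**Corollary 1.** *We have*
$$c\log n\le E_2(n,2)\le C\log n\log\log n.$$
*For $k\ge3$ and $k\le r\le cn$,*
$$c\Big(\frac{n}{r\log(en/r)}\Big)^{(k-2)/2}\le E_k(n,r)\le C\Big(\frac nr\Big)^{(k-2)/2}\log n\log\log n.$$

### 4.3 Learning Under Misspecification

Let $d_r$ be the number of parameters of an order $r$ CGA.

**Corollary 2.**

*(a) Draw $O((d_r\log(2/\delta)+\log(1/\Delta))/\delta)$ independent teams from any distribution. Fit an order $r$ CGA by minimizing its largest error on the sample, which is a linear program. With probability at least $1-\Delta$, the fitted model meets the error bound of Theorem 1 on a set of teams of probability at least $1-\delta$.*

*(b) Let $k\ge3$ and $0<\varepsilon\le1$, and suppose that $L=\lfloor c\,\varepsilon^{2/(k-2)}n\rfloor\ge\log_2n$. Consider the monotone superadditive games with values in $[0,1]$ and $\sigma_{k+1}\le\varepsilon$. Describing every such game with error below $c$ requires $2^L$ bits. Moreover, there is a fixed distribution on teams with the following property. Every learner making at most $2^L/(2n)$ adaptive exact evaluations has, on some such game, probability at least $1/4$ of erring by at least $c$ on a fresh team.*

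Thus nearly pairwise games can be learned from $O(n^2)$ teams under any distribution, at constant $\delta$ and $\Delta$. One order higher, synergies as small as $n^{-0.49}$ still force superpolynomially many observations.

## 5 Approximate Shapley Values

An abstraction should also predict what each player earns in each team.

**Theorem 3 (Abstraction of Rewards).**

*(a) For all games $v,\hat v$ and all teams $T$,*
$$\|\varphi^T(v)-\varphi^T(\hat v)\|_2\le\pi\|v-\hat v\|_\infty.$$

*(b) Let $k\ge2$ and $r\ge k-1$. For each player $i$, the function $T\mapsto\varphi_i^{T\cup i}(v)$ on subsets of $A\setminus i$ is uniformly within $E_{k-1}(n-1,r)\,\sigma_{k+1}(v)$ of a polynomial of degree at most $r$.*

*(c) Let $k\ge3$, and take $L,N$ as in Theorem 2. There are teams $T_1,\dots,T_N\subseteq A$ and games $v'_\xi$ on $A\cup\{0\}$, with values in $[-1,1]$, such that*
$$\sigma_{k+1}(v'_\xi)\le\frac{C}{\Gamma_{k-1}(n/L)},\qquad \xi_j\,\varphi_0^{T_j\cup0}(v'_\xi)\ge c\quad\text{for all }\xi,j.$$
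*The value of any fixed team depends on at most $n$ coordinates of $\xi$.*

Part (a) is an elementary consequence of Bessel's inequality. With Theorem 1, it shows that one second-order CGA gives the payoff vector of every team to within $O(\sigma_3(v)\log n\log\log n)$. Parts (b) and (c) give the last column of the table, because the lower bound arguments of Appendix A.3 apply unchanged to the payoffs in (c).

## 6 Conclusion

Small three-way synergy guarantees a good pairwise model, at a nearly logarithmic price. From order three onward the price is polynomial, and removing it takes exponentially many parameters. We have not closed the factor $\log\log n$ at order two or the logarithmic gaps at higher orders. We also do not know whether, for $k=3$, the per-player polynomials of Theorem 3(b) can be taken to be the Shapley Values of a single CGA.

## 7 Broader Impact

Our bounds concern the worst case and do not predict that a particular dataset will be difficult. They do show that a model can pass every small-scale check for omitted synergy and still misjudge teams or payments. Models used to set compensation should be validated on the population of teams to which they will be applied.

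## References

[1] M.-F. Balcan and N. Harvey. Submodular functions: learnability, structure, and optimization. *SIAM J. Comput.* 47, 2018.

[2] M.-F. Balcan, A. Procaccia and Y. Zick. Learning cooperative games. *IJCAI*, 2015.

[3] E. Balkanski, U. Syed and S. Vassilvitskii. Statistical cost sharing. *NeurIPS*, 2017.

[4] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28, 2008.

[5] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[6] Yu. Brudnyi and N. Kalton. Polynomial approximation on convex subsets of $\mathbb R^n$. *Constr. Approx.* 16, 2000.

[7] F. Chierichetti, A. Das, A. Dasgupta and R. Kumar. Approximate modularity. *FOCS*, 2015.

[8] X. Deng and C. Papadimitriou. On the complexity of cooperative solution concepts. *Math. Oper. Res.* 19, 1994.

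[9] P. Enflo, J. Lindenstrauss and G. Pisier. On the "three space problem". *Math. Scand.* 36, 1975.

[10] U. Feige, M. Feldman and I. Talgam-Cohen. Approximate modularity revisited. *STOC*, 2017.

[11] M. Grabisch. $k$-order additive discrete fuzzy measures and their representation. *Fuzzy Sets and Systems* 92, 1997.

[12] D. Hyers. Transformations with bounded $m$th differences. *Pacific J. Math.* 11, 1961.

[13] N. Kalton and N. Peck. Twisted sums of sequence spaces and the three space problem. *Trans. Amer. Math. Soc.* 255, 1979.

[14] N. Kalton and J. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. *Trans. Amer. Math. Soc.* 278, 1983.

[15] D. Krotov and J. Hopfield. Dense associative memory for pattern recognition. *NeurIPS*, 2016.

[16] G. Owen. Multilinear extensions of games. *Management Science* 18, 1972.

[17] S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.* 58, 1976.

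[18] S. Thies, H. Baniecki, R. T. Witter, E. Hüllermeier, M. Muschalik and F. Fumagalli. Proxy-based approximation of Shapley and Banzhaf interactions. arXiv:2605.22738, 2026.

[19] G. Uribarri and A. Matakos. The price of exact Shapley values: lower bounds by interaction order, deterministic rules, and ArraySHAP. arXiv:2612.00325, 2026.

[20] T. Yan, C. Kroer and A. Peysakhovich. Evaluating and rewarding teamwork using cooperative game abstractions. arXiv:2006.09538, 2020.

## A Appendix

### A.1 Sufficiency Theorem Proof

Call a function of several vector variables **$\eta$-sectional** if, whenever all variables but one are fixed, it is uniformly within $\eta$ of a linear function of the remaining variable. Linear functions have no constant term. We first approximate sectional functions, and then decompose a game into them.

Let $f$ be $1$-sectional on $\{\pm1\}^n\times\{\pm1\}^n$, with $|f|\le K$. Put $Q=[-1,1]^n$. Extend $f$ to $Q\times Q$ by taking its expectation over independent signs with the given means. Averaging the linear approximants gives continuous maps $a,b:Q\to\mathbb R^n$ with
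$$|f(x,y)-\langle a(y),x\rangle|\le1,\qquad|f(x,y)-\langle b(x),y\rangle|\le1.$$
In particular, $\|b(x)\|_1\le K+1$. If $x=\sum_l\alpha_lx_l$ with $x,x_l\in Q$, then
$$\Big|f(x,y)-\sum_l\alpha_lf(x_l,y)\Big|\le1+\sum_l|\alpha_l|,\tag{1}$$
and likewise in the second variable. Maximizing over $y$ gives
$$\Big\|b(x)-\sum_l\alpha_lb(x_l)\Big\|_1\le2\Big(1+\sum_l|\alpha_l|\Big).\tag{2}$$

A random vector is **$\delta$-sparse** if each coordinate is nonzero with probability at most $\delta$.

**Lemma 1.** *Let $X,Y$ be possibly dependent random vectors in $Q$, one of which is $\delta$-sparse, where $0<\delta\le1$. Then $|\mathbb Ef(X,Y)|\le C(1+\delta^{1/7}K)$.*

*Proof.* By symmetry, assume that $X$ is sparse. It suffices to bound $\beta(\delta)$, the supremum of $\mathbb E\|b(X)\|_1$ over $\delta$-sparse $X$ in $Q$. Set $M=72$ and $\delta_0=1/(200M^2)$. We claim that
$$\beta(\delta)\le\tfrac12\beta(M\delta)+C\qquad\text{for }\delta\le\delta_0.\tag{3}$$

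Fix a $\delta$-sparse $X$. By the law of large numbers, for a large multiple $N$ of $M$ there are samples $x_1,\dots,x_N$ such that each coordinate is nonzero in at most $2\delta N$ samples and
$$\frac1N\sum_m\|b(x_m)\|_1\ge\mathbb E\|b(X)\|_1-1.$$

Take three independent uniform partitions of $[N]$ into labeled blocks of size $M$. For $1\le s\le N/(100M^2)$, the probability that some $s$-element set meets fewer than $s$ blocks in total is at most
$$\binom Ns\binom{3N/M}s\Big(\frac{sM}N\Big)^{3s}\le\Big(\frac{3e^2M^2s}N\Big)^s\le4^{-s}.$$
These probabilities sum to less than one, so we can fix partitions for which none of the events occurs.

For each coordinate $i$, Hall's theorem matches the indices $m$ with $(x_m)_i\ne0$ to distinct blocks containing them. Let $x_{m,B}$ keep those coordinates of $x_m$ for which $m$ is matched to $B$. Then $x_m$ is the sum of three such pieces. For fixed $B$, the pieces $x_{m,B}$ have disjoint supports. Hence, for independent uniform signs $\epsilon_m$,
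$$z_B=\sum_{m\in B}\epsilon_mx_{m,B}\in Q.$$
If $B$ is uniform among the $3N/M$ blocks, then $z_B$ is $M\delta$-sparse.

Khinchin's inequality [17] states that $\mathbb E|\sum_m\epsilon_mh_m|\ge\|h\|_2/\sqrt2$. For $h\in\mathbb R^{72}$ the right side is at least $\|h\|_1/12$. Applying this in each coordinate and using (2), we get
$$\sum_{m\in B}\|b(x_{m,B})\|_1\le12\,\mathbb E\Big\|\sum_{m\in B}\epsilon_mb(x_{m,B})\Big\|_1\le12\,\mathbb E\|b(z_B)\|_1+C.$$
Inequality (2) also gives $\|b(x_m)\|_1\le\sum_{B\ni m}\|b(x_{m,B})\|_1+8$. Averaging over $m$ proves (3), since $12\cdot3/M=1/2$.

Iterate (3) until the argument exceeds $\delta_0$, and then use $\beta\le K+1$. Since $M<2^7$, this gives $\beta(\delta)\le C+(\delta/\delta_0)^{1/7}(K+1)$. ∎

**Lemma 2.** *Every $1$-sectional function on $\{\pm1\}^n\times\{\pm1\}^n$ is within $C\log n\log\log n$ of a bilinear form.*

*Proof.* Replace $f$ by its odd part in each variable. This changes it by at most $2$ and keeps it $1$-sectional. Next subtract a best uniform bilinear approximation. We must bound $K=\max|f|$, and may assume $K>0$.

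The zero matrix lies in the convex hull of $\{xy^\top:f(x,y)=K\}$. Otherwise some bilinear form would be positive at all these points, and by oddness negative wherever $f=-K$. Subtracting a small multiple of it would improve the approximation. Carathéodory's theorem now gives at most $n^2+1$ pairs of sign vectors and positive weights with
$$\sum_mp_m=1,\qquad\sum_mp_mx_my_m^\top=0,\qquad f(x_m,y_m)=K.\tag{4}$$

Place these indices at the leaves of a binary tree of depth at most $H=\lceil\log_2(n^2+1)\rceil$, and identify each node with the set $U$ of leaves below it. Let $p_U=\sum_{m\in U}p_m$. With independent standard Gaussians $g_m$, define
$$X_U=\sum_{m\in U}\sqrt{p_m/p_U}\,g_mx_m,\qquad Y_U=\sum_{m\in U}\sqrt{p_m/p_U}\,g_my_m.$$
Every coordinate of these vectors is a standard Gaussian.

Fix $\Lambda\ge2$. Obtain $\bar X_U,\bar Y_U$ by dividing by $\Lambda$ and clipping each coordinate to $[-1,1]$. Extend $f$ to $Q\times Q$ as above, which preserves oddness, and put
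$$\Phi_U=\Lambda^2\,\mathbb Ef(\bar X_U,\bar Y_U).$$

*The root.* By (4), the jointly Gaussian vectors $X_U,Y_U$ are uncorrelated, so they are independent. Their laws are symmetric and $f$ is odd. Therefore $\Phi_U=0$.

*A leaf.* Here $(\bar X_U,\bar Y_U)=(hx_m,hy_m)$, where $h$ is $g_m/\Lambda$ clipped to $[-1,1]$. Two applications of (1) give $f(hx_m,hy_m)\ge h^2K-4$. Since $\Lambda^2\mathbb Eh^2\ge\mathbb E\min(g_m^2,1)>1/2$, we have $\Phi_U\ge K/2-4\Lambda^2$.

*An internal node.* Let $U$ have children $U_1,U_2$, and set $\alpha_l=\sqrt{p_{U_l}/p_U}$. Define $Z,Z'$ by
$$\bar X_U=\alpha_1\bar X_{U_1}+\alpha_2\bar X_{U_2}+3Z,\qquad\bar Y_U=\alpha_1\bar Y_{U_1}+\alpha_2\bar Y_{U_2}+3Z'.$$
Both lie in $Q$, because $1+\alpha_1+\alpha_2<3$. A coordinate of either vector vanishes unless one of three Gaussians was clipped. Both vectors are thus $\delta$-sparse with $\delta=6e^{-\Lambda^2/2}$.

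By (1), the value $f(\bar X_U,\bar Y_U)$ differs by at most $C$ from
$$\sum_{l,l'}\alpha_l\alpha_{l'}f(\bar X_{U_l},\bar Y_{U_{l'}})+3\sum_l\alpha_lf(\bar X_{U_l},Z')+3f(Z,\bar Y_U).$$
The terms with $l\ne l'$ have mean zero, by independence and oddness. Lemma 1 controls the terms containing $Z$ or $Z'$. Consequently,
$$|p_U\Phi_U-p_{U_1}\Phi_{U_1}-p_{U_2}\Phi_{U_2}|\le Cp_U\Lambda^2(1+\delta^{1/7}K).$$

The weights of the internal nodes sum to at most $H$. Summing over these nodes yields
$$K/2\le CH\Lambda^2\big(1+e^{-\Lambda^2/14}K\big).$$
Choose $\Lambda^2=C'\log(H+1)$, with the absolute constant $C'$ large enough that $CH\Lambda^2e^{-\Lambda^2/14}\le1/4$. Then $K=O(H\log(H+1))$. ∎

**Lemma 3.** *Let $2\le j\le k$, and let $d$ be an integer with $0\le d\le n/2$. Every $1$-sectional $F$ on $(\{\pm1\}^n)^j$ is within*
$$C\big(n/(d+1)\big)^{(j-2)/2}\log n\log\log n$$
*of a polynomial of total degree at most $j+2d(j-2)$.*

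*Proof.* Let $e_d$ be the elementary symmetric polynomial of degree $d$, and put $\kappa=e_de_{d+1}/\binom{n-1}d$. For a uniform sign vector $\epsilon$, orthogonality of monomials and Cauchy–Schwarz give
$$\mathbb E[\kappa(\epsilon)\epsilon_i]=1,\qquad\mathbb E|\kappa(\epsilon)|\le\frac{\sqrt{\binom nd\binom n{d+1}}}{\binom{n-1}d}=\frac n{\sqrt{(n-d)(d+1)}}\le\rho,$$
where $\rho=\sqrt{2n/(d+1)}\ge1$.

Define $(Rh)(x)=\mathbb E[\kappa(\epsilon\circ x)h(\epsilon)]$, where $\circ$ is the coordinatewise product. The operator $R$ fixes linear functions, has norm at most $\rho$ in the uniform norm, and outputs polynomials of degree at most $2d+1$. Let $R_l$ act on the $l$th variable. Since $F$ is $1$-sectional, $\|F-R_lF\|_\infty\le1+\rho$. Telescoping gives
$$\|F-R_3\cdots R_jF\|_\infty\le C\rho^{j-2}.$$

Apply Lemma 2 for each value of the last $j-2$ variables. This produces a function $G$, bilinear in its first two variables, with $\|F-G\|_\infty\le C\log n\log\log n$. The polynomial $R_3\cdots R_jG$ has the required degree and is within $\rho^{j-2}\|F-G\|_\infty$ of $R_3\cdots R_jF$. ∎

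**Lemma 4.** *Suppose $\sigma_{k+1}(v)\le1$, and write $x_S=2\cdot\mathbf 1_S-\mathbf 1$. There are a constant $F_0$ and $C$-sectional functions $F_j$ on $(\{\pm1\}^n)^j$ such that*
$$\Big|v(S)-F_0-\sum_{j=1}^kF_j(x_S,\dots,x_S)\Big|\le C\qquad\text{for all }S.$$

*Proof.* Let $V$ be the multilinear extension of $v$ to $[0,1]^n$, and write $\Delta_hV(x)=V(x+h)-V(x)$. We first show that
$$|\Delta_{h_1}\cdots\Delta_{h_{k+1}}V(x)|\le2^{k+2}\tag{5}$$
whenever all the evaluation points lie in $[0,1]^n$.

Suppose that $x=\mathbf 1_B$ and $h_l=\mathbf 1_{G_l}$, with all these sets disjoint. The difference then equals
$$I_v(B\cup G_1,G_2,\dots,G_{k+1})-I_v(B,G_2,\dots,G_{k+1}),$$
so its absolute value is at most $2$. For general nonnegative $h_l$, assign each player $i$ independently to $B$, to $G_l$, or to no set, with respective probabilities $x_i$, $(h_l)_i$, and the remainder. Taking expectations gives the same bound.

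For signed directions, write $h=h^+-h^-$ and use
$$\Delta_hV(x)=\Delta_{h^+}V(x-h^-)-\Delta_{h^-}V(x-h^-).$$
This expands the difference in (5) into $2^{k+1}$ differences in nonnegative directions. Each coordinate of a new evaluation point equals that coordinate of some original evaluation point, so all the new points lie in the cube. This proves (5).

Put $W(x)=V((\mathbf 1+x)/2)$ for $x\in Q$, so that $v(S)=W(x_S)$. Let $D=k(k+1)$. Choose $\lambda_0,\dots,\lambda_k$ with $\sum_a\lambda_ap(a)=p'(0)$ for every polynomial $p$ of degree at most $k$. Define $F_0=W(0)$ and, on $Q^j$,
$$F_j(x^1,\dots,x^j)=\frac{D^j}{j!}\sum_{a\in\{0,\dots,k\}^j}\lambda_{a_1}\cdots\lambda_{a_j}\,W\Big(\frac{a_1x^1+\dots+a_jx^j}D\Big).$$
This function is symmetric. It vanishes if any argument is zero, since $\sum_a\lambda_a=0$. We claim that, for arguments in $Q$,
$$|F_j(x+x',x^2,\dots)-F_j(x,x^2,\dots)-F_j(x',x^2,\dots)|\le C,\tag{6}$$
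$$\Big|W(x)-F_0-\sum_{j=1}^kF_j(x,\dots,x)\Big|\le C.\tag{7}$$

The expression in (6) is a fixed linear functional of the grid function
$$w(a,a',a_2,\dots,a_j)=W\big((ax+a'x'+a_2x^2+\dots+a_jx^j)/D\big)$$
on $\{0,\dots,k\}^{j+1}$. The expression in (7) is a fixed linear functional of $w(a)=W(ax/D)$ on $\{0,\dots,D\}$. Both functionals vanish on polynomials of degree at most $k$, the first by the chain rule and the second by Taylor's formula.

By Newton's interpolation formula, a grid function whose $(k+1)$-fold coordinate differences all vanish is such a polynomial. Each of our functionals is therefore a linear combination of these differences, with coefficients depending only on $k$. Now (5) implies (6) and (7).

Finally, fix all arguments of $F_j$ but one. By (6) and Fact 2, the game $S\mapsto F_j(\mathbf 1_S,\dots)$ is within $C$ of $\ell(\mathbf 1_S)$ for some linear $\ell$. Applying (6) to $\mathbf 1_S=x_S+\mathbf 1_{A\setminus S}$ shows that $F_j(x_S,\dots)$ is within $C$ of $\ell(x_S)$. Thus $F_j$ is $C$-sectional on sign vectors. ∎

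**Proof of Theorem 1.** By Fact 1 and scaling, assume $\sigma_{k+1}(v)=1$. Let $d=\lfloor(r-k)/(2k)\rfloor$, so that $d+1\ge r/(2k^2)$. In Lemma 4, approximate $F_1$ by a linear function and each $F_j$ with $j\ge2$ by Lemma 3. Their sum with $F_0$ is a polynomial in $\mathbf 1_S$ of degree at most $r$, with the stated error. Subtracting its value at $\emptyset$ makes it a CGA and at most doubles the error. ∎

### A.2 Obstruction Theorem Proof

Set $\tau=\sqrt{128L/n}$. By taking the constant in $L\le cn$ small, we may assume that $\tau\le1/8$ and $\log(1/(4\tau))\ge\frac14\log(n/L)$. Given $u_1,\dots,u_N\in\{\pm1\}^n$, define
$$t_j(x)=\langle u_j,x\rangle/n,\qquad T_j=\{i:(u_j)_i=1\}.$$
Call $j$ **active** at $x$ if $|t_j(x)|>\tau$.

**Lemma 5.** *The vectors can be chosen with the following properties.*

*(a) At every $x$ with $\|x\|_2^2\le n$, fewer than $n/L$ indices are active, and*
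$$\sum_{j\text{ active}}t_j(x)^2\le64\|x\|_2^2/n.$$

*(b) For all $j$ and all $l\ne j$, we have $|t_j(\mathbf 1_{T_j})-1/2|\le\tau/2$ and $|t_l(\mathbf 1_{T_j})|\le\tau/2$.*

*Proof.* Choose all the signs independently and uniformly. By Hoeffding's inequality, each condition in (b) fails with probability at most $2e^{-16L}$. There are $4^L$ conditions, so (b) fails with probability less than $1/2$.

For (a), we use the standard net argument, as in [4]. Put $m=\lfloor n/L\rfloor$. For a set $J$ of $m$ indices, let $U_J$ be the matrix with rows $u_j$, $j\in J$. For fixed unit vectors $a,z$, Hoeffding's inequality gives
$$\Pr[a^\top U_Jz>4\sqrt n]\le e^{-8n}.$$
The two unit spheres have $1/4$-nets of size at most $9^n$ each, and the operator norm is at most twice the maximum over these nets. There are at most $N^m\le2^n$ sets $J$. Hence, except with probability $162^ne^{-8n}<1/2$, every $U_J$ has norm at most $8\sqrt n$.

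In that event, $\sum_{j\in J}t_j(x)^2\le64\|x\|_2^2/n$ for all $J$ and $x$. Since $m\tau^2\ge64$, fewer than $m$ indices can be active when $\|x\|_2^2\le n$. Choosing a set $J$ that contains them proves (a). ∎

Define a continuous nondecreasing cutoff $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,\tau]$. For $t>\tau$, set
$$\chi(t)=\begin{cases}\min\{1,\ t/\tau-1\},&k\ge3,\\[2pt]\min\{1,\ \log(t/\tau)/\log(1/(4\tau))\},&k=2.\end{cases}$$
In both cases $\chi(t)=1$ for $t\ge1/4$. Put
$$g(t)=t^k\chi(|t|),\qquad f_\xi(x)=\sum_{j=1}^N\xi_j\,g(t_j(x)).$$
Only active indices contribute to this sum. On the ball $\|x\|_2^2\le n$ we have $|t_j|\le1$, so Lemma 5 gives
$$|f_\xi|\le64,\qquad\xi_jf_\xi(\mathbf 1_{T_j})\ge4^{-k}.\tag{8}$$

**Lemma 6.** *On any $q$ points of this ball, $f_\xi$ is within $Cq/\Gamma_k(n/L)$ of a homogeneous polynomial of degree $k$.*

*Proof.* Let $J$ be the set of indices active at one or more of the points, and let $m_j$ be the largest value of $|t_j|$ on the points. Take
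$$P(x)=\sum_{j\in J}\xi_j\chi(m_j)\,t_j(x)^k.$$
At each of the points,
$$|f_\xi-P|\le\sum_{j\in J}|t_j|^k\big(\chi(m_j)-\chi(|t_j|)\big).$$

If $k\ge3$, a summand vanishes unless $|t_j|<2\tau$. The sum is therefore at most
$$|J|(2\tau)^k\le q\,(n/L)(2\tau)^k\le Cq\,(L/n)^{(k-2)/2}.\tag{9}$$

If $k=2$, use $t^2\log(m/t)\le m^2$ for $0<t\le m$. Each summand is then at most $m_j^2/\log(1/(4\tau))$. Every $m_j$ is attained at a point where $j$ is active, so $\sum_{j\in J}m_j^2\le64q$ by Lemma 5(a). ∎

**Proof of Theorem 2.** Write $f_\xi(S)$ for $f_\xi(\mathbf 1_S)$. For $k=2$, take $v_\xi=f_\xi/64$ and $b_j=0$. For $k\ge3$, put $D'=64(k+2)$ and take
$$v_\xi(S)=\frac{f_\xi(S)}{3D'}+\frac{2|S|^2}{3n^2},\qquad b_j=\frac{2|T_j|^2}{3n^2}.$$
The added term is a CGA of order two. Property 1 follows from (8), property 2 from Lemma 6, and property 3 from Lemma 5(a). The bound on synergy uses $q=2^{k+1}$.

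It remains to check the range and property 4 when $k\ge3$. Almost everywhere on $[-1,1]$,
$$|g'(t)|\le(k+2)\,t^2\,\mathbf 1[|t|>\tau].$$
Integrating along the segment from $\mathbf 1_S$ to $\mathbf 1_{S\cup i}$ and applying Lemma 5(a) gives
$$|f_\xi(S\cup i)-f_\xi(S)|\le D'(|S|+1)/n^2.$$
Hence $|f_\xi(S)|\le D'|S|^2/n^2$, so $0\le v_\xi\le1$.

For disjoint $S,T$ with $|T|\le|S|$, adding the members of $T$ one at a time gives
$$|f_\xi(S\cup T)-f_\xi(S)|+|f_\xi(T)|\le3D'|S||T|/n^2.$$
Therefore
$$v_\xi(S\cup T)-v_\xi(S)-v_\xi(T)\ge(4/3-1)|S||T|/n^2\ge0.$$
A nonnegative superadditive game is monotone. ∎

### A.3 Approximation and PAC Analysis

**Lemma 7.** *Suppose that functions $h_\xi$ satisfy $\xi_j(h_\xi(T_j)-b_j)\ge c$ for all $\xi\in\{\pm1\}^N$ and all $j$. Then every linear space of functions of dimension less than $N$ is at uniform distance at least $c$ from some $h_\xi$.*

*Proof.* Choose $w\ne0$ with $\sum_jw_jp(T_j)=0$ for every $p$ in the space. After changing the sign of $w$ if necessary, $\sum_jw_jb_j\ge0$. Choose $\xi$ with $\xi_jw_j=|w_j|$. Then $\sum_jw_j(h_\xi(T_j)-p(T_j))\ge c\|w\|_1$ for every $p$ in the space. ∎

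**Proof of Corollary 1.** The upper bounds are Theorem 1. For the lower bounds, take $L=\lfloor r\log_2(en/r)\rfloor+1$. This value is admissible in Theorem 2 when $r/n$ is small, and $d_r\le(en/r)^r<2^L$. By Lemma 7, some $v_\xi$ has $\operatorname{err}_r(v_\xi)\ge c$. Dividing by its synergy gives the result. ∎

**Proof of Corollary 2.** (a) Let $\eta$ be the bound in Theorem 1. The fitted model has error at most $\eta$ on the sample. Each set $\{S:|\hat v(S)-v(S)|>\eta\}$ is a union of two halfspaces in the $d_r+1$ features given by the monomials and $v(S)$. These sets have VC dimension $O(d_r)$. By [5], with probability at least $1-\Delta$, a sample of the stated size meets every such set whose probability exceeds $\delta$.

(b) For the stated $L$, the games of Theorem 2 have synergy at most $\varepsilon$. A description with error below $c$ determines $\xi$, so $N=2^L$ bits are needed.

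For learning, use the uniform distribution on $T_1,\dots,T_N$ and draw $\xi$ uniformly. With each evaluation, reveal all the signs on which its value depends. At most $N/2$ signs are revealed, and the others remain uniform given the transcript. For an unrevealed $j$, any prediction is at distance at least $c$ from $v_\xi(T_j)$ with probability at least $1/2$. The failure probability, averaged over $\xi$, is thus at least $1/4$. ∎

### A.4 Shapley Theorem Proof

(a) Put $w=v-\hat v$. The variables
$$Z_i=\frac{\mathbf 1[i\in T_t]-t}{\sqrt{t(1-t)}},\qquad i\in T,$$
are orthonormal. The integrand defining $\varphi_i^T(w)$ equals $\mathbb E[w(T_t)Z_i]/\sqrt{t(1-t)}$. Bessel's inequality gives
$$\|\varphi^T(w)\|_2\le\|w\|_\infty\int_0^1\frac{dt}{\sqrt{t(1-t)}}=\pi\|w\|_\infty.$$

(b) On $A\setminus i$, let $u(S)=v(S\cup i)-v(S)-v(\{i\})$. Then
$$I_u(G_1,\dots,G_k)=I_v(G_1,\dots,G_k,\{i\}),$$
so $u$ is within the stated error of an order $r$ CGA. Moreover,
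$$\varphi_i^{T\cup i}(v)=v(\{i\})+\int_0^1\mathbb Eu(T_t)\,dt.$$
This averaging does not increase uniform error. It sends the monomial $\mathbf 1[S\subseteq T]$ to $\mathbf 1[S\subseteq T]/(|S|+1)$, so it preserves degree.

(c) Construct $f_\xi$ as in Appendix A.2 with $k-1$ in place of $k$, and set
$$v'_\xi(S)=\mathbf 1[0\in S]\,f_\xi(S\setminus0)/64.$$
The range and the dependence on at most $n$ signs follow as before. A $(k+1)$-way synergy is zero unless one of the groups contains player $0$. In that case it is a $k$-fold difference of $f_\xi/64$, which Lemma 6 bounds by $C/\Gamma_{k-1}(n/L)$.

The payoff of player $0$ in $T_j\cup0$ is $\mathbb Ef_\xi(S)/64$, where $S=(T_j)_t$ and $t$ is uniform on $[0,1]$. Here $t_j(\mathbf 1_S)=|S|/n$, and $|S|$ is uniform on $\{0,\dots,|T_j|\}$. Since $|T_j|\ge7n/16$, we have $\mathbb Eg(t_j(\mathbf 1_S))\ge c$.

For $l\ne j$ and fixed $t$, the mean of $t_l(\mathbf 1_S)$ has absolute value at most $\tau/2$. By Hoeffding's inequality, $l$ is active with probability at most $2e^{-n\tau^2/2}=2e^{-64L}$. All the indices $l\ne j$ together contribute at most $2^{L+1}e^{-64L}$ in absolute value. This is below $c/2$ for large $n$, so the payoff has sign $\xi_j$ and magnitude bounded below by a constant. ∎

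### A.5 Proof of Fact 1

Substitute the expansion of $v$ into Definition 4. The weight $\omega_S$ receives coefficient one if $S$ lies in the union of the groups and meets each of them, and coefficient zero otherwise. Order $k$ therefore implies $\sigma_{k+1}=0$.

Conversely, suppose $S$ is a smallest set with $|S|>k$ and $\omega_S\ne0$. Any partition of $S$ into $k+1$ nonempty groups has synergy $\omega_S\ne0$.

For the inequality, subtract a best order $k$ CGA and bound the $2^{k+1}$ terms separately. ∎

### A.6 Relationship to Whitney Constants

For a convex body $\Omega\subset\mathbb R^n$, the Whitney constant $w_m(\Omega)$ is the least $w$ such that every continuous $f$ on $\Omega$ is uniformly within
$$w\sup_{x,\,x+mh\in\Omega}|\Delta_h^mf(x)|$$
of a polynomial of degree less than $m$. Let $B_p^n$ be the unit ball of $\ell_p^n$.

**Theorem 4.** *Fix $m\ge4$. For every $2\le p\le\infty$,*
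$$w_m(B_p^n)\ge c\,(n/\log n)^{(m-3)/2}.$$
*There is also a symmetric convex body $\Omega\subset\mathbb R^n$ with $w_m(\Omega)\ge c\,(n/\log n)^{m/2-1}$.*

Both exponents match the upper bounds of Brudnyi and Kalton [6]. The first inequality disproves their conjecture of logarithmic growth for $\ell_p$ balls.

*Proof.* Take $k=m-1$ and $L=\lfloor k\log_2(n+1)\rfloor+1$. By (8) and Lemma 7, some $f_\xi$ is at distance at least $4^{-k}$ from every polynomial of degree at most $k$ on the points $\mathbf 1_{T_j}$.

The body $n^{1/p}B_p^n$ contains these points and lies in the Euclidean ball of radius $\sqrt n$. Lemma 6 bounds every $m$th difference of $f_\xi$ on this body by $C(L/n)^{(k-2)/2}$. Whitney constants are invariant under scaling, so the first inequality follows.

For the second, let $\Omega$ be the symmetric convex hull of the points $\mathbf 1_{T_j}$ and the standard basis vectors. Express $x\in\Omega$ using coefficients of total absolute value at most one, and let $a_j$ be the coefficient of $\mathbf 1_{T_j}$. Lemma 5(b) and $1/n\le\tau/2$ give
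$$|t_j(x)|\le|a_j|/2+\tau/2.$$
An active index therefore has $|a_j|>\tau$, so fewer than $1/\tau$ indices are active at $x$. On any $m+1$ points of $\Omega$, the quantity $|J|(2\tau)^k$ in (9) is now at most $C\tau^{k-1}$. Since $\tau=\Theta(\sqrt{\log n/n})$, the second inequality follows. ∎
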